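# Exact order of the bias–variance trade-off for derivatives of the variance function over Besov balls

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of the derivative $r^{(m)}$ of a bounded variance function in a heteroscedastic model with known mean, uniform design and boundary conditions on $r$. The loss is $L^{\tilde p}$ with $1<\tilde p<\infty$, the errors have a bounded moment of order $\max\{4,2\tilde p\}$, and $r^{(m)}$ lies in a ball of $B^s_{p,q}$, with $s>1/p$ if $p<\tilde p$. For every bound on the worst-case stochastic error, we determine the smallest worst-case bias of any estimator up to constant factors. For $p<\tilde p$, nonlinear estimators improve on the linear wavelet estimator only until the stochastic error reaches an explicit level. In the sparse zone, making the bias negligible relative to the minimax rate increases the risk by a power of the sample size. The lower bounds hold for Gaussian errors.

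**Keywords:** bias–variance trade-off; lower bound; derivative function; heteroscedastic model; wavelets

**Mathematics Subject Classification:** 62G08, 62C20, 42C40

## 1. Introduction

We observe $(X_1,Y_1),\dots,(X_n,Y_n)$ from the model
$$Y_i=f(X_i)U_i+g(X_i),\qquad i=1,\dots,n.\tag{1.1}$$
The pairs $(X_i,U_i)$ are i.i.d., $U_i$ is independent of $X_i$, $\mathrm EU_i=0$ and $\mathrm EU_i^2=1$. The mean $g$ is known. The target is the derivative $r^{(m)}$, $m\ge0$, of the variance function $r=f^2$ on $[0,1]$.

Rates for estimating $r$ with an unknown mean were obtained by Wang et al. [2], Cai and Wang [3] and Shen et al. [4]. For a known mean, Kou and Zhang [1] constructed a linear and a nonlinear wavelet estimator of $r^{(m)}$. They describe the first as unbiased and the second as faster on inhomogeneous Besov spaces. The unbiasedness holds only coefficient by coefficient, since the mean of the linear estimator is a projection of $r^{(m)}$. We ask how far any estimator can combine small bias with a fast rate.

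For the class $\mathcal C$ of Section 2, and an estimator $\hat r$ with $\mathrm E\|\hat r\|_{\tilde p}<\infty$ on $\mathcal C$, put
$$\mathrm{Bias}(\hat r)=\sup_{\mathcal C}\|\mathrm E\hat r-r^{(m)}\|_{\tilde p},\qquad \mathrm{Dev}(\hat r)=\sup_{\mathcal C}\big(\mathrm E\|\hat r-\mathrm E\hat r\|_{\tilde p}^{\tilde p}\big)^{1/\tilde p}.$$
For $\tilde p=2$, $\mathrm{Dev}^2$ is the worst-case integrated variance. Our object is the frontier
$$\mathcal B_n(V)=\inf\{\mathrm{Bias}(\hat r):\ \mathrm{Dev}(\hat r)\le V\}.\tag{1.2}$$

Minimax rates on Besov balls go back to Donoho et al. [5,6], but they do not determine (1.2). Liu and Brown [7] ruled out unbiased estimators of finite variance in singular problems, and Low [8] found the trade-off for linear functionals in white noise. The closest work is that of Derumigny and Schmidt-Hieber [9]. They proved a lower bound for the trade-off between integrated squared bias and integrated variance on Sobolev balls in white noise, which corresponds to $m=0$ and $p=\tilde p=2$ here. For very sparse Gaussian vectors, they also showed that a bias below a small multiple of the minimax rate forces a polynomially larger variance. We know of no matching bounds for Besov balls with $p<\tilde p$, where linear estimators are suboptimal.

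Under assumptions A1–A5 below, we find the order of $\mathcal B_n(V)$ for every $V$, including all logarithmic factors. We require $1<\tilde p<\infty$, and $s>1/p$ when $p<\tilde p$. For $p<\tilde p$, the frontier changes exponent at the minimax point in the regular zone. In the sparse zone it is flat, up to logarithms, over a polynomially wide range of $V$. In both zones it eventually joins the curve of the linear estimator.

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on the fixed parameters and the basis, and $A\sim B$ if also $B\lesssim A$. We use the boundary-corrected Daubechies basis of $L^2[0,1]$ [11], with regularity larger than $s+m$ and coarsest level $j_0$. For $j_*\ge j_0$,
$$h=\sum_k\alpha_{j_*,k}\phi_{j_*,k}+\sum_{j\ge j_*}\sum_k\theta_{j,k}2^{-j/2}\psi_{j,k},\qquad \theta_{j,k}=2^{j/2}\langle h,\psi_{j,k}\rangle .$$
Both $\phi_{j,k}$ and $\psi_{j,k}$ are supported in an interval $I_{j,k}$ of length $\lesssim2^{-j}$. These intervals have bounded overlap at each level. For $i\le m$, the $i$th derivatives of both functions are $\lesssim2^{j(i+1/2)}$ in absolute value. We need two standard facts; see [11,12].

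**Lemma 1.1.** *If $\|h\|_{B^s_{p,q}}\le L$, then $(2^{-j}\sum_k|\theta_{j,k}|^p)^{1/p}\lesssim b_j2^{-js}$ for a sequence with $\|(b_j)\|_q\le1$.*

**Lemma 1.2.** *For fixed $\omega\in C_c^\infty(0,1)$ and finite sums with $0\le k<2^j$,*
$$\Big\|\sum_{j,k}u_{j,k}\,\omega(2^j\cdot-k)\Big\|_{B^s_{p,q}}\lesssim\Big\|\Big(2^{js}\big(2^{-j}\textstyle\sum_k|u_{j,k}|^p\big)^{1/p}\Big)_j\Big\|_q .$$

Lemma 1.2 needs no vanishing moments. Indeed, the level-$j$ part has $L^p$ modulus of smoothness of order $t>s$, at step $2^{-l}$, bounded by $C\min\{1,2^{(j-l)t}\}(2^{-j}\sum_k|u_{j,k}|^p)^{1/p}$. Young's convolution inequality in $\ell_q$ then gives the claim.

## 2. Wavelet estimators and main theorem

Fix $L>0$ and $M$. The class $\mathcal C$ consists of all $f$ and all error laws satisfying the following assumptions.

**A1:** $r\le L$ and $\|r^{(m)}\|_{B^s_{p,q}}\le L$, where $r^{(m)}$ is the weak derivative.

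**A2:** $r^{(i)}(0)=r^{(i)}(1)=0$ for $0\le i<m$.

**A3:** The function $g$ is fixed and known.

**A4:** $X_i$ is uniform on $[0,1]$.

**A5:** $\mathrm E|U_i|^{\max\{4,2\tilde p\}}\le M$, where $M$ is large enough to admit $N(0,1)$.

For $\tilde p<2$, A5 is stronger than the moment condition stated in [1], although the proof of Lemma 4.3 there also uses a fourth moment.

For real $x\ge0$ define the noise levels
$$\sigma_x=2^{mx}(2^x/n)^{1/2},\qquad v_x=\begin{cases}\sigma_x,&2^x\le n,\\ 2^{mx}(2^x/n)^{1-1/\tilde p},&2^x>n.\end{cases}$$
Since $\tilde p>1$, $v_x$ grows geometrically. Given $V\ge n^{-1/2}$, let $J\ge 0$ solve $v_J=V$, and set $j_*=\max\{j_0,\lceil J\rceil\}$.

Put $Z_i=(Y_i-g(X_i))^2=r(X_i)U_i^2$. The linear estimator is that of [1], applied to the centred responses:
$$\hat r^{lin}=\sum_k\hat\alpha_{j_*,k}\phi_{j_*,k},\qquad \hat\alpha_{j,k}=\frac{(-1)^m}n\sum_{i=1}^nZ_i\phi^{(m)}_{j,k}(X_i).\tag{2.1}$$

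For the nonlinear estimator, take $\tau>0$ and set
$$W_i=(-1)^m2^{j/2}\psi_{j,k}^{(m)}(X_i)Z_i,\qquad \lambda_j=\sigma_j\big(\tau+\kappa\sqrt{j-j_*+1}\big),\qquad \rho_j=4C_0n\sigma_j^2/\lambda_j .$$
The constants $C_0$ and $\kappa\ge1$ are fixed in Section 4. Let $\tilde\theta_{j,k}$ be the average of $W_i\mathbb I_{\{|W_i|\le\rho_j\}}$ over $i\le n/2$, and let $\hat\theta_{j,k}$ be the average of $W_i$ over $i>n/2$. With $\chi(y)=\min\{1,(|y|-1)_+\}$, define
$$\hat r^{non}=\hat r^{lin}+\sum_{j\ge j_*,\ 2^j\le n}\ \sum_k\check\theta_{j,k}2^{-j/2}\psi_{j,k},\qquad \check\theta_{j,k}=\chi(\tilde\theta_{j,k}/\lambda_j)\,\hat\theta_{j,k}.\tag{2.2}$$
The truncation follows [1], and thresholds growing like $\sqrt{j-j_*}$ are due to Delyon and Juditsky [13]. Splitting the sample makes a zero coefficient contribute no bias, although $W_i$ may be skewed. The Lipschitz weight $\chi$ keeps the fluctuation of a coefficient of order $\sigma_j$, however large the threshold is.

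The rates involve
$$s'=s-\Big(\frac1p-\frac1{\tilde p}\Big)_+,\qquad \epsilon=sp-(\tilde p-p)\Big(m+\frac12\Big),\qquad \gamma=m+\frac12-\frac1{\tilde p},$$
$$\delta=\begin{cases}\frac{s}{2s+2m+1},&\epsilon>0,\\[2pt] \frac{s'}{2(s-1/p)+2m+1},&\epsilon\le0,\end{cases}\qquad \vartheta=\begin{cases}(1-p/q)_+,&\epsilon=0,\\0,&\epsilon\ne0.\end{cases}$$
The regular zone is $\epsilon>0$, and the sparse zone is $\epsilon\le0$. For $p<\tilde p$ there are two break points,
$$V_0=n^{-\frac s{2s+2m+1}}<V_1=n^{-\frac{s-1/p}{2(s-1/p)+2m+1}}.$$

**Main theorem.** *Consider model (1.1) under A1–A5. Let $1<\tilde p<\infty$, $1\le p<\infty$ and $1\le q\le\infty$. Assume $\{p\ge\tilde p,\ s>0\}$ or $\{p<\tilde p,\ s>1/p\}$. For all large $n$, the following hold uniformly in $V\ge n^{-1/2}$.*

*(a) If $p\ge\tilde p$, or if $p<\tilde p$ and $V\ge V_1$, then*
$$\mathcal B_n(V)\sim2^{-Js'}=\begin{cases}(\sqrt n\,V)^{-\frac{s'}{m+1/2}},&V\le n^m,\\[2pt] (n^{1-1/\tilde p}V)^{-\frac{s'}{m+1-1/\tilde p}},&V\ge n^m.\end{cases}\tag{2.3}$$

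*(b) If $p<\tilde p$ and $\epsilon>0$, then*
$$\mathcal B_n(V)\sim\begin{cases}V_0\,(V_0/V)^{\frac{2s}{2m+1}},&V\le V_0,\\[2pt] V_0\,(V_0/V)^{\frac{2\epsilon}{\tilde p(2m+1)}},&V_0\le V\le V_1.\end{cases}\tag{2.4}$$

*(c) If $\epsilon\le0$ and $V\le V_1$, then*
$$\mathcal B_n(V)\sim(\sqrt n\,V)^{-s'/\gamma}\big[\ln(e\sqrt n\,V)\big]^{\vartheta/p}+n^{-\delta}\big[\ln(eV_1/V)\big]^{\delta+\vartheta/\tilde p}.\tag{2.5}$$

*The orders are attained by (2.1) in case (a), and by (2.2) with a suitable $\tau$ in cases (b) and (c). The lower bounds remain true when $U_i$ is known to be $N(0,1)$.*

For $V\le n^{-1/2}$, monotonicity and the zero estimator give $\mathcal B_n(V)\sim1$.

Write $\mathrm{Risk}(\hat r)=\sup_{\mathcal C}(\mathrm E\|\hat r-r^{(m)}\|_{\tilde p}^{\tilde p})^{1/\tilde p}$, and let
$$R_n=n^{-\delta}\quad(\epsilon>0),\qquad R_n=(\ln n/n)^\delta(\ln n)^{\vartheta/\tilde p}\quad(\epsilon\le0).$$

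**Corollary.** *Under the assumptions of the main theorem:*

*(i) $\inf_{\hat r}\mathrm{Risk}(\hat r)\sim R_n$.*

*(ii) Every estimator with $\mathrm{Risk}=O(R_n)$ has bias of exact order $R_n$. Among such estimators, the smallest order of $\mathrm{Dev}$ is $R_n$ if $\epsilon>0$, and $R_n/\sqrt{\ln n}$ if $\epsilon\le0$.*

*(iii) If $\epsilon\le0$ and $\mathrm{Bias}(\hat r)=o(R_n)$, then $\mathrm{Risk}(\hat r)\ge V_1n^{-o(1)}$.*

**Remark 1.** By (a), no estimator of finite worst-case risk is unbiased on $\mathcal C$. For $p<\tilde p$, the frontier is of smaller order than the linear bias $2^{-Js'}$ exactly when $\sqrt nV\to\infty$ and $V/V_1\to0$. The bound in (iii) exceeds even the linear rate $n^{-s'/(2s'+2m+1)}$ by a power of $n$.

**Remark 2.** Part (i) has the form familiar from [5,6]. It shows that both logarithmic factors in the bound $\mathrm{Risk}^{\tilde p}\lesssim(\ln n)^{\tilde p-1}(\ln n/n)^{\tilde p\delta}$ of [1] can be avoided when $\epsilon>0$. When $\epsilon<0$, only the first can. For $\epsilon=0$, see Example 3.

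**Remark 3.** For $p<\tilde p$ and $R_n\le V\le V_1$, the proof shows that $\tau=1$ gives the optimal order of bias with $\mathrm{Dev}\lesssim V$. The tuning of (2.2) then does not involve $s$, $p$ or $q$.

**Remark 4.** The model enters the proof only through Lemma 4.2 and the likelihood bound (4.4). Both also hold for $Z_i=r(X_i)+U_i$ with $N(0,1)$ errors. The theorem therefore applies to ordinary regression under A1, A2 and A4.

## 3. Examples

The first two examples concern $r'$ under squared error, which is one of the settings simulated in [1]. Thus $m=1$ and $\tilde p=2$.

**Example 1.** Let $p=1$ and $s=2$, so that $\epsilon=1/2$. The frontier has three pieces.

| Range of $V$ | Order of $\mathcal B_n(V)$ | Attained by |
|---|---|---|
| $[n^{-1/2},\,n^{-2/7}]$ | $n^{-2/3}V^{-4/3}$ | (2.2) |
| $[n^{-2/7},\,n^{-1/5}]$ | $n^{-1/3}V^{-1/6}$ | (2.2) |
| $[n^{-1/5},\,\infty)$ | $n^{-1/2}V^{-1}$ | (2.1) |

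Starting from the minimax point, dividing the bias by $x\in[1,n^{1/70}]$ multiplies the order of the integrated variance by $x^{12}$. For $p=s=2$ the minimax rate is the same, but the factor is $x^{3/2}$.

**Example 2.** Let $p=1$ and $s=5/4$, so that $\epsilon<0$. The minimax rate is $(\ln n/n)^{3/14}$, and the linear estimator attains $n^{-1/6}$. Every estimator with bias $o((\ln n/n)^{3/14})$ has risk at least $n^{-1/14-o(1)}$.

**Example 3.** Let $m=2$, $\tilde p=3/2$, $p=1$, $q=4$ and $s=5/4$, so that $\epsilon=0$. Even for Gaussian errors, every estimator satisfies
$$\mathrm{Risk}^{3/2}\gtrsim(\ln n)^{3/4}(\ln n/n)^{1/4}.$$
The bound (2.6) of [1] reads $(\ln n)^{1/2}(\ln n/n)^{1/4}$ here, so it cannot hold uniformly over the ball. In (4.23) of that paper, $\sum_j2^{-j\epsilon}$ is bounded by its last term, which fails at $\epsilon=0$.

**Example 4.** The restriction $\tilde p>1$ is necessary. Absolute deviation is also where the lower bounds of [10] are weaker than those of [9].

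Take $\tilde p=1$ and $m=0$. Let $\hat r_0$ be a linear estimator of risk $\lesssim n^{-s/(2s+1)}$ computed from $i\le n/2$. Let $\bar Z$ be the average of $Z_i$ over $i>n/2$, and let $Q(x)$ be the dyadic interval of level $j$ containing $x$. Put
$$\Gamma(x)=\prod_{i>n/2}2^j\,\mathbb I_{\{X_i\in Q(x)\}},\qquad \hat r=\hat r_0+\Gamma\,(\bar Z-\hat r_0).$$
Weighting by $\Gamma(x)$ makes the design points with $i>n/2$ uniform on $Q(x)$. Hence $\mathrm E\hat r(x)$ is the average $\bar r_j(x)$ of $r$ over $Q(x)$, and
$$\mathrm E\|\hat r-\bar r_j\|_1\le2\,\mathrm E\|\hat r_0-\bar r_j\|_1+Cn^{-1/2}.$$
As $j\to\infty$, $\bar r_j\to r$ in $L^1$ uniformly on $\mathcal C$. So the infimum (1.2) is zero at $V=Cn^{-s/(2s+1)}$. The correction acts on an extremely rare event and has no practical value.

## 4. Proof of main theorem

### 4.1. Auxiliary results

For a random variable write $\|\xi\|_{(w)}=(\mathrm E|\xi|^w)^{1/w}$. Let $p^*=\tilde p/(\tilde p-1)$. The first lemma collects classical inequalities [14,15].

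**Lemma 4.1.** *Let $\xi_1,\dots,\xi_N$ be independent and centred, with sum $\Sigma$.*

*(i) (von Bahr–Esseen) For $1\le w\le2$, $\mathrm E|\Sigma|^w\le2\sum\mathrm E|\xi_i|^w$.*

*(ii) (Rosenthal) For $w\ge2$, $\mathrm E|\Sigma|^w\lesssim\sum\mathrm E|\xi_i|^w+(\sum\mathrm E\xi_i^2)^{w/2}$.*

*(iii) (Bernstein) If $|\xi_i|\le a$ and $\mathrm E\xi_i^2\le d^2$, then $\mathrm P(|\Sigma|\ge Ny)\le2\exp\{-Ny^2/(2d^2+2ay/3)\}$.*

*(iv) (Burkholder) For $w\ge2$, $\|\Sigma\|_{(w)}^2\lesssim\sum\|\xi_i\|_{(w)}^2$. This also holds for martingale differences.*

From now on, $\alpha_{j,k}$ and $\theta_{j,k}$ are the coefficients of $r^{(m)}$.

**Lemma 4.2.** *We have $\mathrm E\hat\alpha_{j,k}=\alpha_{j,k}$, $\mathrm EW_i=\theta_{j,k}$, and $\mathrm EW_i^2\le C_0n\sigma_j^2$ for a constant $C_0$. If $\xi$ is any of $2^{j/2}\hat\alpha_{j,k}$, $\hat\theta_{j,k}$ and $\tilde\theta_{j,k}$, then $\|\xi-\mathrm E\xi\|_{(\tilde p)}\lesssim v_j$.*

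*Proof.* Since $\mathrm E[Z_i\mid X_i]=r(X_i)$, the means follow from A4 and $m$ integrations by parts. The boundary terms vanish by A2.

Each $\xi$ averages at least $n/3$ independent terms bounded by $C2^{j(m+1)}|Z_i|\mathbb I_{\{X_i\in I_{j,k}\}}$. For $w\in\{2,\tilde p\}$, their $w$th absolute moments are $\lesssim2^{j((m+1)w-1)}$. For $\tilde p\ge2$, Lemma 4.1(ii) gives the bound $\sigma_j+2^{mj}(2^j/n)^{1-1/\tilde p}\lesssim v_j$. For $\tilde p<2$, use the variance when $2^j\le n$, and Lemma 4.1(i) otherwise. □

**Lemma 4.3.** *There is $c>0$ such that, whenever $2^j\le n$ and $\lambda_j\ge\sigma_j$,*
$$|\mathrm E\check\theta_{j,k}-\theta_{j,k}|\lesssim\min\{|\theta_{j,k}|,\lambda_j\},\qquad \|\check\theta_{j,k}-\mathrm E\check\theta_{j,k}\|_{(\tilde p)}\lesssim\sigma_j\big(\mathbb I_{\{|\theta_{j,k}|>\lambda_j/2\}}+e^{-c\lambda_j^2/\sigma_j^2}\big).$$

*Proof.* Drop the indices, and put $\mu=\mathrm E\tilde\theta$ and $\xi=\chi(\tilde\theta/\lambda)$. Then $|\mu-\theta|\le\mathrm EW_1^2/\rho\le\lambda/4$. The two halves of the sample are independent, so $\mathrm E\check\theta=\theta\,\mathrm E\xi$ and
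$$\|\check\theta-\mathrm E\check\theta\|_{(\tilde p)}\lesssim\sigma\|\xi\|_{(\tilde p)}+|\theta|\,\|\xi-\mathrm E\xi\|_{(\tilde p)}.\tag{4.1}$$

Suppose $|\theta|\le\lambda/2$. Then $\xi\ne0$ implies $|\tilde\theta-\mu|>\lambda/4$. Since $\rho\lambda=4C_0n\sigma^2$, Bernstein's inequality bounds the probability of this event by $2e^{-c'\lambda^2/\sigma^2}$. Thus (4.1) is $\lesssim\lambda e^{-c'\lambda^2/(\tilde p\sigma^2)}\lesssim\sigma e^{-c\lambda^2/\sigma^2}$.

Suppose $|\theta|>\lambda/2$, so that $|\theta|\le2|\mu|$. For all $y$,
$$|\mu|\,|\chi(y/\lambda)-\chi(\mu/\lambda)|\le4|y-\mu|.$$
For $|\mu|\le4\lambda$ this is the Lipschitz property. For $|\mu|>4\lambda$, the left side vanishes unless $|y|<2\lambda<|\mu|/2$. Hence $|\theta|\,\|\xi-\chi(\mu/\lambda)\|_{(\tilde p)}\lesssim\sigma$, and (4.1) is $\lesssim\sigma$.

The absolute bias is $|\theta|(1-\mathrm E\xi)\le|\theta|$. If $|\theta|\ge3\lambda$, then $\chi(\mu/\lambda)=1$, and the preceding bound makes the bias $\lesssim\sigma\le\lambda$. □

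The next lemma adds up levels without a logarithmic loss. It uses Hedberg's splitting argument [16]; related bounds occur in restricted nonlinear approximation [17].

**Lemma 4.4.** *Let $p<\tilde p$, $y_j\ge0$ and $t_{j+1}\ge\sqrt2\,t_j>0$. Then $(\sum_j\min\{y_j,t_j\})^{\tilde p}\lesssim\sum_jt_j^{\tilde p-p}y_j^p$.*

*Proof.* Write the right side as $T^{\tilde p}$. The terms with $t_j\le T$ sum to $\lesssim T$. For the others, $y_j\le T(T/t_j)^{(\tilde p-p)/p}$, and these bounds also sum to $\lesssim T$. □

We now prepare the lower bounds. Take $U_i\sim N(0,1)$ and $f=\sqrt r$. Fix a nonzero $\omega\in C_c^\infty(0,1)$. Fix a nonnegative $r_0\in C_c^\infty(0,1)$ that is a positive constant on $[1/4,3/4]$ and satisfies A1 with $L/2$. For a finite family of disjoint dyadic intervals $Q=[k2^{-j},(k+1)2^{-j})\subset[1/4,3/4]$, put
$$\omega_Q(x)=2^{-jm}\omega(2^jx-k),\qquad r_u=r_0+\sum_Qu_Q\omega_Q .$$
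Call $u$ *admissible* if
$$0\le u_Q\le2c_0\ \text{ for all }Q,\qquad \Big\|\Big(2^{js}\big(2^{-j}\textstyle\sum_{|Q|=2^{-j}}u_Q^p\big)^{1/p}\Big)_j\Big\|_q\le c_0.\tag{4.2}$$
Here $c_0\le1$ is a small constant. By Lemma 1.2, it can be chosen so that every admissible $u$ gives a member of $\mathcal C$.

Let $\hat r$ have bias at most $B$ and stochastic error at most $V$ on these Gaussian models. Define
$$\hat u_Q=\frac{\langle\hat r-r_0^{(m)},\omega_Q^{(m)}\rangle}{\|\omega_Q^{(m)}\|_2^2},\qquad \beta_Q(u)=\mathrm E_u\hat u_Q-u_Q,\qquad d_Q(u)=\big(\mathrm E_u|\hat u_Q-\mathrm E_u\hat u_Q|^{\tilde p}\big)^{1/\tilde p}.$$
Hölder's inequality on each of the disjoint intervals gives, for admissible $u$,
$$\sum_Q|Q|\,|\beta_Q(u)|^{\tilde p}\lesssim B^{\tilde p},\qquad\sum_Q|Q|\,d_Q(u)^{\tilde p}\lesssim V^{\tilde p}.\tag{4.3}$$

The following change-of-expectation bound is of the type used by Barankin [18] and in [9].

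**Lemma 4.5.** *Let $c_0$ be small enough. Suppose admissible $u,u'$ differ only at one interval $Q$ of level $j$, with $|u_Q'-u_Q|=xv_j$. Then*
$$|\mathrm E_{u'}\hat u_Q-\mathrm E_u\hat u_Q|\lesssim xe^{Cx^2}d_Q(u).$$

*Proof.* Let $\mathcal L=d\mathrm P_{u'}/d\mathrm P_u$. The difference equals $\mathrm E_u[(\hat u_Q-\mathrm E_u\hat u_Q)(\mathcal L-1)]$. It therefore suffices to show that $\|\mathcal L-1\|_{(p^*)}\lesssim xe^{Cx^2}$.

We have $\mathcal L=\prod_i(1+\zeta_i)$, where $\zeta_i=0$ if $X_i\notin Q$. For $X_i\in Q$,
$$1+\zeta_i=(1+z_i)^{-1/2}\exp\Big\{\frac{z_iU_i^2}{2(1+z_i)}\Big\},\qquad z_i=\frac{r_{u'}(X_i)}{r_u(X_i)}-1 .$$
Here $|z_i|\le z:=Cxv_j2^{-jm}$, and $z\lesssim c_0$. Fix an even integer $w\ge p^*$. For small $c_0$ we have $|\zeta_i|\lesssim z(1+U_i^2)e^{zU_i^2}$, and so
$$\mathrm E[\zeta_i\mid X_i]=0,\qquad \mathrm E[\zeta_i^w\mid X_i]\lesssim z^w\,\mathbb I_{\{X_i\in Q\}}.\tag{4.4}$$
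The binomial expansion then gives $\mathrm E[(1+\zeta_i)^w\mid X_i]\le1+Cz^2\mathbb I_{\{X_i\in Q\}}$.

Condition on the design, and let $N$ be the number of points in $Q$. Apply Lemma 4.1(iv) to $\mathcal L-1=\sum_i\zeta_i\prod_{l<i}(1+\zeta_l)$. Its conditional $L^w$ norm is $\lesssim z\sqrt Ne^{CNz^2}$. Hence
$$\mathrm E|\mathcal L-1|^{p^*}\lesssim z^{p^*}\,\mathrm E\big[N^{p^*/2}e^{CNz^2}\big].$$
The variable $N$ is binomial with mean $\bar N=n2^{-j}$, so $\mathrm Ee^{yN}\le\exp\{\bar N(e^y-1)\}$.

If $\bar N\ge1$, then $z\sim x\bar N^{-1/2}$. By the Cauchy–Schwarz inequality, the last expectation is $\lesssim\bar N^{p^*/2}e^{C\bar Nz^2}$.

If $\bar N<1$, then $z\sim x\bar N^{-1/p^*}$. The last expectation is $\lesssim\mathrm E[e^{C'N}-1]\lesssim\bar N$.

Both cases give the claim. □

**Lemma 4.6.** *Suppose the family has $N_j$ intervals at each level $j$ in a finite set. Let $1\le K_j\le N_j$ be integers, let $\tau>0$, and put $a_j=\tau v_j$. Assume that $a_j\le2c_0$ and $\|(2^{js}a_j(K_j2^{-j})^{1/p})_j\|_q\le c_0$. Then*
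$$A:=\Big(\sum_jK_j2^{-j}a_j^{\tilde p}\Big)^{1/\tilde p}\lesssim B+\tau V\min\Big\{1,\ e^{C\tau^2}\max_j(K_j/N_j)^{1/\tilde p}\Big\}.\tag{4.5}$$

*Proof.* We use one prior $\Pi$ for each term of the minimum. Both priors are supported on admissible vectors.

■ The first term. We adapt the integration by parts behind the van Trees inequality [19]. Select $K_j$ intervals at level $j$, and set the other coordinates to zero. On the selected intervals let $u_Q=a_jt_Q$, where the $t_Q$ are independent with density $\pi(t)\propto(t(1-t))^{p^*}$ on $[0,1]$. Then $\int|\pi'/\pi|^{p^*}\pi<\infty$.

By (4.3), $d_Q$ is bounded. Lemma 4.5 shows that $\mathrm E_u\hat u_Q$ is Lipschitz in $t_Q$, with derivative at most $C\tau d_Q(u)$ in absolute value almost everywhere. Integrate the identity $a_j=\partial_{t_Q}\mathrm E_u\hat u_Q-\partial_{t_Q}\beta_Q$ against $\Pi$, and integrate the last term by parts. This gives
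$$a_j\le C\tau\int d_Q\,d\Pi+\int|\beta_Q|\,\Big|\frac{\pi'}{\pi}(t_Q)\Big|\,d\Pi .$$
By Hölder's inequality, $a_j^{\tilde p}\lesssim\int(|\beta_Q|^{\tilde p}+\tau^{\tilde p}d_Q^{\tilde p})\,d\Pi$. Multiply by $|Q|$, sum over the selected intervals, and use (4.3). We obtain $A\lesssim B+\tau V$.

■ The second term. At level $j$, form $K_j$ disjoint groups $G$ of $|G|=\lfloor N_j/K_j\rfloor$ intervals, and set unused coordinates to zero. The groups are independent under $\Pi$. With probability $1/2$, all coordinates of a group vanish. Otherwise one uniformly chosen coordinate equals $a_j$ and the rest vanish.

Fix $G$ and the coordinates outside it. Let $u^0$ be the vector vanishing on $G$, and let $u^Q$ have its nonzero coordinate at $Q\in G$. By Lemma 4.5,
$$a_j\le|\beta_Q(u^Q)|+|\beta_Q(u^0)|+C\tau e^{C\tau^2}d_Q(u^0).$$
Raise this to the power $\tilde p$, and average over $Q\in G$ and over the outside coordinates. The conditional probabilities of $u^0$ and $u^Q$ are $1/2$ and $1/(2|G|)$, so
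$$a_j^{\tilde p}\lesssim\int\sum_{Q\in G}\Big(|\beta_Q|^{\tilde p}+\frac{(\tau e^{C\tau^2})^{\tilde p}}{|G|}\,d_Q^{\tilde p}\Big)d\Pi .$$
Multiply by $2^{-j}$ and sum over all groups. Since $|G|\ge N_j/(2K_j)$, (4.3) completes the proof. □

We often use a single level $j\ge2$, with $N_j=2^{j-1}$, $K_j=K$ and $a_j=c_02^{-js}(2^j/K)^{1/p}$. The hypotheses of Lemma 4.6 hold if $s>1/p$ or $K=N_j$. Inequality (4.5) becomes
$$A\lesssim B+A\,\frac V{v_j}\min\big\{(2^j/K)^{1/\tilde p},\,e^{C(a_j/v_j)^2}\big\},\qquad A=c_02^{-js}(2^j/K)^{\frac1p-\frac1{\tilde p}}.\tag{4.6}$$

### 4.2. Proof of main theorem

The right sides of (2.3)–(2.5) agree in order at the break points and are $\sim1$ at $V=n^{-1/2}$. They change by a bounded factor when $V$ does. For the upper bounds it is thus enough to achieve $\mathrm{Dev}\le CV$. We then replace $V$ by $V/C$, and use the zero estimator if $V/C<n^{-1/2}$.

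Put $y_j(x)=\max_k|\theta_{j,k}|\mathbb I_{\{x\in I_{j,k}\}}$. Lemma 1.1 gives
$$\|y_j\|_p\lesssim b_j2^{-js},\qquad\|y_j\|_{\tilde p}\lesssim2^{-js'},\qquad\|y_j\|_\infty\lesssim2^{-j(s-1/p)}.\tag{4.7}$$
For $p<\tilde p$, define $J_1$ by $2^{J_1}=n^{1/(2(s-1/p)+2m+1)}$. Then $2^{J_1}=o(n)$ and $V_1=\sigma_{J_1}=2^{-J_1(s-1/p)}$.

**Proof of (a).**

■ The upper bound. By (4.7), the bias of $\hat r^{lin}$ is $\lesssim\sum_{j\ge j_*}\|y_j\|_{\tilde p}\lesssim2^{-Js'}$. Lemma 4.2 and bounded overlap give $\|\hat r^{lin}(x)-\mathrm E\hat r^{lin}(x)\|_{(\tilde p)}\lesssim v_{j_*}\lesssim V$ for every $x$. Hence $\mathrm{Dev}(\hat r^{lin})\lesssim V$.

■ The lower bound. Take $j=\lceil J\rceil+k_0$ in (4.6), where $k_0\ge2$ is a large constant. This makes $V/v_j$ as small as we wish. With $K=2^{j-1}$ the minimum in (4.6) is bounded, and the last term can be absorbed on the left. Thus, for all $p$ and all $V\ge n^{-1/2}$,
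$$B\gtrsim2^{-Js}.\tag{4.8}$$
This settles $p\ge\tilde p$.

If $p<\tilde p$ and $V\ge V_1$, take $K=1$. Then $a_j\le2^{-j(s-1/p)}\le V_1\le v_j$. The minimum is again bounded, and $B\gtrsim A\sim2^{-Js'}$.

**A bound for the nonlinear estimator.** Let $p<\tilde p$ and $V\le V_1$. Define
$$S(\tau)=\Big\|\sum_{j\ge j_*}\min\{y_j,\tau\sigma_j\}\Big\|_{\tilde p},\qquad S'=\Big\|\sum_{j\ge j_*}\min\big\{y_j,\sigma_j\sqrt{j-j_*+1}\big\}\Big\|_{\tilde p}.$$
At the omitted levels $2^j>n$ we have $y_j\lesssim1\le\sigma_j$, so their contribution to the bias is $\lesssim S'$. Lemma 4.3 therefore yields
$$\|\mathrm E\hat r^{non}-r^{(m)}\|_{\tilde p}\lesssim S(\tau)+S'.\tag{4.9}$$

Choose $\kappa\ge1$ with $c\kappa^2\ge m+1$, where $c$ is from Lemma 4.3. Then $\sum_{j\ge j_*}\sigma_je^{-c\lambda_j^2/\sigma_j^2}\lesssim\sigma_{j_*}\lesssim V$. Moreover,
$$\sigma_j\mathbb I_{\{y_j>\lambda_j/2\}}\le\frac2\tau\min\{y_j,\tau\sigma_j\}.$$
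Apply Lemma 4.3 and Minkowski's inequality for $\|\cdot\|_{(\tilde p)}$ at each $x$, and then integrate over $x$. This gives
$$\big(\mathrm E\|\hat r^{non}-\mathrm E\hat r^{non}\|_{\tilde p}^{\tilde p}\big)^{1/\tilde p}\lesssim V+S(\tau)/\tau.\tag{4.10}$$
The remaining estimates use the quantity
$$\Delta_x:=\sigma_x^{\tilde p-p}\,2^{-xsp}=n^{-(\tilde p-p)/2}\,2^{-x\epsilon}.$$

**Proof of (b).** The first line of (2.4) equals $2^{-Js}$, and the second equals $\Delta_J^{1/\tilde p}$. Also, $V\le V_0$ if and only if $V\le2^{-Js}$.

■ The upper bound. Since $\epsilon>0$, Lemma 4.4 and (4.7) give
$$S(\tau)^{\tilde p}\lesssim\tau^{\tilde p-p}\Delta_J,\qquad (S')^{\tilde p}\lesssim\sum_{j\ge j_*}(j-j_*+1)^{(\tilde p-p)/2}\Delta_j\lesssim\Delta_J .$$
Take $\tau=\max\{1,2^{-Js}/V\}$. Then $\tau^{-p}\Delta_J\le V^{\tilde p}$, so (4.10) is $\lesssim V$. By (4.9), the bias is $\lesssim(\tau^{\tilde p-p}\Delta_J)^{1/\tilde p}$. This equals $2^{-Js}$ for $V\le V_0$, and $\Delta_J^{1/\tilde p}$ for $V\ge V_0$.

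■ The lower bound. The first line is (4.8). For $V_0\le V\le V_1$ we have $2^{-Js}\le V\le2^{-J(s-1/p)}$. Hence $\bar K=2^J(2^{-Js}/V)^p$ lies in $[1,2^J]$.

Use (4.6) with $j=\lceil J\rceil+k_0$ and $K=\lceil\bar K\rceil$. Then
$$a_j\le2^{-J(s-1/p)}\bar K^{-1/p}=V\le v_j .$$
For large $k_0$ the last term of (4.6) is absorbed, and
$$B\gtrsim A\sim2^{-Js}(2^{Js}V)^{1-p/\tilde p}=\Delta_J^{1/\tilde p}.$$

**Proof of (c).** Here $p<\tilde p$ and $\epsilon=ps'-(\tilde p-p)\gamma\le0$. Thus $\gamma>0$ and $\delta=s'/(2s'+2\gamma)$. For $H\ge 0$ put $\tau_H=\sqrt n\,2^{-H(s'+\gamma)}$. Direct calculation gives
$$\tau_H\sigma_H=2^{-H(s-1/p)},\qquad \big(\tau_H^{\tilde p-p}\Delta_H\big)^{1/\tilde p}=2^{-Hs'}=(\tau_H^2/n)^\delta,\qquad\tau_{J_1}=1.\tag{4.11}$$

Let $\ell=1+J_1-J$, and define $H_V\ge0$ by
$$2^{H_V\gamma}(1+H_V)^{\vartheta/\tilde p}=\sqrt n\,V.$$
Then $\ell\sim\ln(eV_1/V)$ and $1+H_V\sim\ln(e\sqrt nV)$. When $\epsilon=0$ we have $1+s'/\gamma=\tilde p/p$. The two terms of (2.5) are therefore of the orders of
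$$T_1=2^{-H_Vs'}(1+H_V)^{\vartheta/\tilde p}=\tau_{H_V}V,\qquad T_2=(\ell/n)^\delta\,\ell^{\vartheta/\tilde p}.$$

■ The upper bound. We have
$$\sum_{j_*\le j\le H}b_j^p\Delta_j\lesssim\Delta_H\big(1+(H-j_*)_+\big)^\vartheta.$$
For $\epsilon<0$ this is a geometric sum, and for $\epsilon=0$ it follows from $\|(b_j)\|_q\le1$ and Hölder's inequality. Use Lemma 4.4 for the levels $j\le H$, and (4.7) with the triangle inequality for $j>H$. By (4.11),
$$S(\tau_H)\lesssim2^{-Hs'}\big(1+(H-j_*)_+\big)^{\vartheta/\tilde p}.\tag{4.12}$$
Take $\tau=\tau_{H_V}$. Then $S(\tau)\lesssim T_1=\tau V$, so (4.10) is $\lesssim V$.

For $j\le J_1$ we have $j-j_*+1\le\ell$, and for $j>J_1$ we have $y_j\lesssim\sigma_j$. Thus $S'\lesssim S(\sqrt\ell)$. The solution of $\tau_H=\sqrt\ell$ satisfies $H\le J_1$, so (4.12) gives $S'\lesssim T_2$. By (4.9), the bias is $\lesssim T_1+T_2$.

Inequality (4.12) also gives $S(1)\lesssim T_2\lesssim R_n$. So $\tau=1$ suffices when $V\ge R_n$, as stated in Remark 3.

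■ A family with several levels. Let $D\ge1$ be an integer, with $D=1$ if $\vartheta=0$. We claim that there is a constant $C_1$ such that, whenever $C_1D\le H\le\log_2n$,
$$2^{-Hs'}D^{\vartheta/\tilde p}\lesssim B+\tau_HV\min\big\{1,\ e^{C\tau_H^2}\,2^{(C_1D-H)/\tilde p}\big\}.\tag{4.13}$$

Let $h$ be the largest integer with $2^{(h-H)(s'+\gamma)}\le\frac12c_0D^{-1/q}$. Then $H-C(1+\ln D)\le h\le H$. For the $D$ levels $h-D<j\le h$, take
$$K_j=\big\lceil2^{(h-j)p(s'+\gamma)}\big\rceil,\qquad a_j=\tau_H\sigma_j=\tau_Hv_j .$$
Cut $[1/4,3/4]$ into $D$ equal pieces, one for each level. At level $j$ use all dyadic intervals inside its piece, so that $N_j\ge2^{j-1}/D-2$. We have $j\ge H-CD$ and $K_j\le2^{CD}$. For large $C_1$, this gives $K_j/N_j\le2^{C_1D-H}\le1$.

By the choice of $h$,
$$D^{-1/q}\lesssim2^{js}a_j(K_j2^{-j})^{1/p}=2^{(j-H)(s'+\gamma)}K_j^{1/p}\le c_0D^{-1/q}.$$
Since $s>1/p$, also $a_j\le c_0$. Hence Lemma 4.6 applies. The last display shows that
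$$K_j2^{-j}a_j^{\tilde p}\sim\tau_H^{\tilde p-p}\Delta_jD^{-p/q}.$$
We have $\Delta_j\sim\Delta_H$, because either $\epsilon=0$, or $D=1$ and $|j-H|\lesssim1$. By (4.11), $A\sim2^{-Hs'}D^{\vartheta/\tilde p}$. This proves (4.13).

We will also use the following consequence of part (a) and monotonicity:
$$B\gtrsim2^{-J_1s'}=n^{-\delta}.\tag{4.14}$$

■ The lower bound $T_1$. Take $H=H_V+k_0$, and take $D=\lceil(1+H_V)/C_1\rceil$ if $\vartheta>0$. For $k_0\ge1+C_1$ we have $C_1D\le H$. Moreover,
$$\tau_HV=2^{-k_0\gamma}\,2^{-Hs'}(1+H_V)^{\vartheta/\tilde p}.$$
If $H\le\log_2n$, a large constant $k_0$ lets us absorb this term in (4.13), and $B\gtrsim T_1$.

If $H>\log_2n$, then $T_1\lesssim n^{-s'}(\ln n)^{\vartheta/\tilde p}\lesssim n^{-\delta}$, since $\delta<s'$. In that case (4.14) suffices.

■ The lower bound $T_2$. By (4.14), we may assume that $\ell$ exceeds any fixed constant. For a small constant $\eta>0$, choose $H$ with $\tau_H=\eta\sqrt\ell$, and take $D=\lceil\eta\ell\rceil$ if $\vartheta>0$. For large $\ell$ we have $J_1-C\ln\ell\le H\le J_1$. Since $J_1\ge\ell-1$, the condition $C_1D\le H$ holds when $\eta$ is small and $\ell$ is large.

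Now $V\le V_12^{-(\ell-1)/2}$ and $V_12^{-J_1/\tilde p}=n^{-\delta}$. The last term of (4.13) is therefore at most
$$n^{-\delta}\,\ell^C\,e^{C\eta^2\ell}\,2^{C_1D-(\ell-1)/2}\le n^{-\delta}2^{-\ell/4},$$
where we first fix $\eta$ small and then take $\ell$ large. The left side of (4.13) equals $(\eta^2\ell/n)^\delta D^{\vartheta/\tilde p}$, which is at least $n^{-\delta}$ and is of order $T_2$. Absorbing the last term gives $B\gtrsim T_2$. This completes the proof of the main theorem. □

**Proof of the corollary.** By Jensen's and Minkowski's inequalities,
$$\mathrm{Risk}\le\mathrm{Bias}+\mathrm{Dev}\le3\,\mathrm{Risk}.$$
The main theorem gives $\mathcal B_n(CR_n)\sim R_n$ for each fixed $C>0$. For $\epsilon\le0$, this uses that $V_1/R_n$ grows at least like a power of $n$. Since $\mathcal B_n$ is nonincreasing, (i) and the first claim of (ii) follow.

If $\epsilon>0$, (4.8) shows that $\mathcal B_n(V)\lesssim R_n$ requires $V\gtrsim R_n$. If $\epsilon\le0$, the first term of (2.5) is $\lesssim R_n$ exactly when $V\gtrsim R_n/\sqrt{\ln n}$, and the second term is always $\lesssim R_n$. This proves (ii).

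Finally, let $\epsilon\le0$. For each small fixed $\eta>0$, (2.5) gives $\mathcal B_n(V_1n^{-\eta})\ge c_\eta R_n$ with $c_\eta>0$. A bias of $o(R_n)$ therefore forces $\mathrm{Dev}>V_1n^{-\eta}$ for all large $n$, which proves (iii). □

## 5. Conclusions

Under A1–A5, for $1<\tilde p<\infty$ and with $s>1/p$ when $p<\tilde p$, we have found the order of the least bias at every level of stochastic error. The linear wavelet estimator is optimal at all levels when $p\ge\tilde p$, and from $V_1$ onwards when $p<\tilde p$. Below $V_1$, the split-sample estimator (2.2) is optimal. In the sparse zone, the gain of thresholding over the linear rate cannot be kept once the bias is negligible relative to the minimax rate. We have not determined sharp constants, or the frontier for $\tilde p=1$, where Example 4 shows that the behaviour is different.
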